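\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A descent method for locally Lipschitz multiobjective optimization with additive dependence on the number of objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a randomized descent method that computes an $(\varepsilon,\delta)$-critical point of $k$ locally Lipschitz objectives without making any objective worse than it is at the starting point. Neither convexity nor semismoothness is assumed. If $L$ is a Lipschitz constant and $\Delta$ bounds the possible common decrease, then the expected number of evaluations of single objectives and their subgradients is
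$O\big(\Delta L^2 \varepsilon^{-1}\delta^{-3} + kL\delta^{-1}\log(\Delta/(\varepsilon\delta))\big)$
in every dimension. The method needs to know neither $L$ nor $\Delta$. The first term is the known cost of a single objective, and the bounds that follow from existing methods multiply it by $k$. We also show that every randomized algorithm needs $\Omega(kL\delta^{-1}\log(\Delta/(L\varepsilon)))$ evaluations. Thus, the dependence on $k$ is optimal up to a constant factor, including the logarithm, whenever $\Delta/(L\varepsilon)$ is at least a fixed positive power of $L/\delta$.
\end{abstract}

\section{Introduction}
A design that is already in use is often judged by many criteria, for instance by its performance in each of a long list of load cases. One would like to improve it as far as possible without giving up anything in any of them. This is the task of a \emph{descent method} for a \emph{multiobjective optimization problem} (MOP). If the objectives are nonsmooth, then many trial points may be needed to find a single descent step. If they are also numerous, then evaluating all of them at every trial point dominates the cost. In this article, we determine how much of this cost is unavoidable.

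For smooth MOPs, the steepest descent method was introduced in \cite{FS2000}. For $k$ locally Lipschitz objectives, Gebken and Peitz \cite{GP2021} proposed a descent method based on the Goldstein $\varepsilon$-subdifferential. Their main theorem states that either all objectives tend to $-\infty$ or the method stops in an $(\varepsilon,\delta)$-critical point. It does not bound the number of evaluations, and it assumes that a bisection subroutine terminates. In \cite{G2023}, it was shown that this subroutine can fail. Subroutines that terminate under semismoothness assumptions were given in \cite{G2023,MS2024}.

Quantitative results are available for a single objective with Lipschitz constant $L$ and initial gap $\Delta$. The randomized descent methods in \cite{ZLJSJ2020,DDLPY2022,TZS2022} need $O(\Delta L^2\varepsilon^{-1}\delta^{-3})$ evaluations up to logarithmic factors. In \cite{CMO2023}, this order was attained with stochastic gradients, and in \cite{PSZ2026}, again up to a logarithm, without estimating $L$. A matching lower bound for zero-respecting algorithms was proven in \cite{K2026a}. Deterministic algorithms admit no dimension-free bound \cite{JKLSZ2023} and in fact need exponentially many evaluations \cite{K2026b,DY2026}. The single-objective methods can be applied to the maximum of the shifted objectives of an MOP, but this multiplies the number of function evaluations by $k$. For minimizing a maximum of \emph{convex} functions, it was shown in \cite{CJJS2021,ACJJS2021} that such a product can be replaced by a sum. These are the closest results to ours that we know of. They rest on an acceleration scheme that requires convexity.

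Here, we develop a randomized method for which the conclusion of the theorem of Gebken and Peitz holds almost surely for all locally Lipschitz objectives. For $\Delta\geq 2\varepsilon\delta$, its expected number of evaluations is
\begin{align} \label{eq:intro}
 O\left( \frac{\Delta L^2}{\varepsilon\delta^3} + k\,\frac{L}{\delta}\log\frac{\Delta}{\varepsilon\delta} \right)
 \qquad \text{instead of} \qquad
 O\left( k\,\frac{\Delta L^2}{\varepsilon\delta^3} \right).
\end{align}
The second term only counts function values, so the bound on the number of subgradients does not depend on $k$. The idea is that the decrease which has already been achieved can serve as a safety margin, and that an objective with a large margin rarely has to be looked at. We then prove a lower bound for arbitrary randomized algorithms which matches the second term.

Several tools are taken from earlier work. Our steps are generated by the online-to-nonconvex conversion of \cite{CMO2023}. Sampling objectives with weights that were computed at a nearby point comes from \cite{CJJS2021,ACJJS2021}. Our merit function is a version of the classical inverse barrier \cite{FM1968}, with a level variable as in the dual form of distributionally robust optimization (cf.~\cite{CH2022}). The use of polynomial instead of exponential weights to avoid a logarithm of $k$ is known from bandit problems \cite{AB2009}. Finally, as in \cite{CJJS2021}, our lower bound hides the links of a chain in randomly chosen objectives. Our contributions are the growing margins, the rule that decides when each objective is evaluated, and a nonconvex chain that extends over many scales.

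We proceed as follows. Section \ref{sec:basics} fixes the problem and the way we count evaluations. In Section \ref{sec:method}, we derive the method and prove the upper bound (Theorem \ref{thm:main}). In Section \ref{sec:examples}, we construct worst-case examples, prove the lower bound (Theorem \ref{thm:lower}) and compare the two. Section \ref{sec:conclusion} lists the questions that remain open.

\section{Nonsmooth multiobjective optimization} \label{sec:basics}
Let $f=(f_1,\dots,f_k):\R^n\to\R^k$ have locally Lipschitz components, and consider
\begin{align} \tag{MOP}
 \min_{x\in\R^n} f(x).
\end{align}
Inequalities between vectors are meant componentwise. We write $\|\cdot\|$ for the Euclidean norm, $B_\varepsilon(x)$ for the closed ball of radius $\varepsilon$ around $x$, and $s_+:=\max\{s,0\}$.

By Rademacher's theorem, $f_i$ is differentiable almost everywhere. The \emph{Clarke subdifferential} $\partial f_i(x)$ is the convex hull of all limits of gradients along sequences that converge to $x$. It does not change if these sequences are required to avoid a given null set (\cite{C1983}, Thm.~2.5.1). If $f_i$ is $L$-Lipschitz near $x$, then all elements of $\partial f_i(x)$ have norm at most $L$. We use the notion of criticality from \cite{GP2021}, which builds on \cite{G1977}.

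\begin{definition}
For $\varepsilon,\delta>0$ and $x\in\R^n$ let
\[
 F_\varepsilon(x):=\conv\Big(\bigcup_{i=1}^k\ \bigcup_{y\in B_\varepsilon(x)}\partial f_i(y)\Big).
\]
The point $x$ is \emph{$(\varepsilon,\delta)$-critical} if there is some $\xi\in F_\varepsilon(x)$ with $\|\xi\|\leq\delta$.
\end{definition}

Every Pareto optimal point is $(\varepsilon,\delta)$-critical (cf.~\cite{GP2021}). A descent method that starts in $x_0$ and stops in a critical point solves the following problem:
\begin{align} \label{eq:task}
 \text{find an $(\varepsilon,\delta)$-critical point $x$ with } f(x)\leq f(x_0).
\end{align}
It is the inequality in \eqref{eq:task} that makes this a multiobjective problem, since any point that is critical for $f_1$ alone is also critical for $f$.

\begin{example}
Let $f(x)=(|x-10|,|x-1|)$ on $\R$, $x_0=0$ and $\varepsilon,\delta<1$. The $(\varepsilon,\delta)$-critical points of $f_1$ form the interval $[10-\varepsilon,10+\varepsilon]$, whereas the solutions of \eqref{eq:task} form the interval $[1-\varepsilon,2]$.
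\end{example}

As in \cite{GP2021}, evaluations are counted separately for each objective. A \emph{function evaluation} yields $f_i(x)$ for one pair $(i,x)$. A \emph{subgradient evaluation} yields one element $\xi_i(x)\in\partial f_i(x)$. We assume throughout that
\begin{align} \label{eq:oracle}
 \xi_i(x)=\nabla f_i(x)\quad\text{for almost all } x\in\R^n.
\end{align}
This is the usual requirement for randomized methods (cf.~\cite{DDLPY2022}). It is a condition on the subgradient routine, not on $f$. It holds automatically if $\partial f_i$ is a singleton almost everywhere, e.g., if $f_i$ is convex or continuously differentiable outside a closed null set.

To measure how much progress is possible, we use a number $\Delta\geq0$ with
\begin{align} \label{eq:gap}
 \min_{i}\big(f_i(x_0)-f_i(x)\big)\leq\Delta\quad\forall x\in\R^n.
\end{align}
For this, it suffices that $f_i(x_0)-\inf f_i\leq\Delta$ for one index $i$.

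\section{Randomized descent method for nonsmooth MOPs} \label{sec:method}
The core of our method is a procedure that starts in a point $y$ and tries to decrease all objectives by a fixed fraction of $K\varepsilon\delta$, where $K$ is a positive integer. Along the way, the objectives may exceed their values in $y$ by a smaller fraction of $K\varepsilon\delta$. We will see that the part of the cost that depends on $k$ is then independent of $K$. The descent method is obtained by doubling $K$ after each step.

In the first three subsections, we fix $y$, $K$ and a guess $\Lambda\in\{\delta,2\delta,4\delta,\dots\}$ for the Lipschitz constant, and we assume that $f(y)$ is known. We set
\begin{align} \label{eq:parameters}
 \eta:=\frac{\delta}{\Lambda},\qquad T:=\frac{2^{23}}{\eta^2},\qquad h:=\frac{\varepsilon}{T},\qquad r:=\frac{K\varepsilon\eta}{64},\qquad g_i:=\frac{f_i-f_i(y)}{\Lambda}.
\end{align}
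Note that $T$ is an integer, $\eta\leq1$ and $h\leq r/32$. We have not tried to optimize the constants.

\subsection{The barrier function}
For $s\in\R$ define
\[
 \mu(s):=\max\{s,16h\},\qquad \omega(s):=\frac{r^2}{k\,\mu(s)^2},\qquad \psi(s):=\int_s^\infty\omega(s')\,ds'.
\]
Then $\psi$ is positive and continuously differentiable with $\psi'=-\omega$, and $\psi(s)=r^2/(ks)$ for $s\geq16h$. For $z=(x,t)\in\R^n\times\R$ let
\[
 \Phi(z):=\max\{t,g_1(x),\dots,g_k(x)\}+\sum_{i=1}^k\psi\big(t-g_i(x)\big),\qquad \bar\Phi(z):=\E\,\Phi(z+\zeta),
\]
where $\zeta$ is uniformly distributed in $B_h(0)\subseteq\R^{n+1}$. The variable $t$ acts as a ceiling for the objectives, and the sum penalizes having many of them close to it. Since $\Phi$ is locally Lipschitz, its average $\bar\Phi$ is continuously differentiable with $\nabla\bar\Phi(z)=\E\,\nabla\Phi(z+\zeta)$.

If $\max_i g_i(x)>t$, let $i(z)$ be the smallest index at which this maximum is attained. Otherwise, let $i(z):=0$.

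\begin{lemma} \label{lem:barrier}
\begin{itemize}
\item[a)] For almost all $z=(x,t)$ we have
\[
 \nabla\Phi(z)=(0,1)+\sum_{i=1}^k\Big(\one_{\{i=i(z)\}}+\omega\big(t-g_i(x)\big)\Big)\,(\nabla g_i(x),-1).
\]
\item[b)] If all $g_i$ are $1$-Lipschitz on $B_h(x)$, then $\max_i g_i(x)\leq\bar\Phi(x,t)+h$ for all $t\in\R$.
\item[c)] If all $g_i$ are $1$-Lipschitz on $B_h(y)$, then $\bar\Phi(y,r)\leq3r-h$.
\end{itemize}
\end{lemma}
\begin{proof}
a) For almost all $z$, all $g_i$ are differentiable in $x$ and the maximum in the definition of $\Phi$ is differentiable in $z$. Its gradient then equals the gradient of any function that attains it, because the difference of the two has a minimum in $z$. This gradient is $(0,1)$ if $i(z)=0$, and $(0,1)+(\nabla g_{i(z)}(x),-1)$ otherwise. The remaining terms follow from the chain rule.

b) This follows from $\Phi(x',t')\geq\max_i g_i(x')\geq\max_i g_i(x)-h$ for $x'\in B_h(x)$.

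c) For $(x',t')\in B_h((y,r))$ we have $g_i(x')\leq h$ and $t'-g_i(x')\geq r-2h\geq16h$. As $h\leq r/32$, we obtain $\Phi(x',t')\leq r+h+r^2/(r-2h)\leq3r-h$.
\end{proof}

\subsection{Efficient sampling of gradients}
An exact evaluation of $\nabla\Phi$ would involve all objectives. Instead, we maintain a table $(a_i,d_i)_{i=1}^k$, where $a_i$ is the value that $g_i$ had $d_i$ steps ago. Each step will have length at most $h$. Given the current point $z=(x,t)$, we abbreviate
\[
 s_i:=\mu(t-a_i),\qquad w_i:=\omega(t-a_i)=\frac{r^2}{k s_i^2},\qquad W:=\sum_{i=1}^k w_i.
\]
These quantities always refer to the current values of $t$ and $a_i$. Algorithm \ref{algo:sample} renews an entry of the table only when its possible error $d_ih$ becomes comparable to $s_i$. Its second step needs no evaluations, and it terminates because $W\to0$ for $t\to\infty$.

\begin{algorithm}[ht]
\caption{Sample a gradient}
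\label{algo:sample}
\begin{algorithmic}[1]
\REQUIRE Point $z=(x,t)$, table $(a_i,d_i)_i$, step $u\in\R^{n+1}$ with $\|u\|\leq h$.
\STATE For each $i$ with $d_ih>s_i/4$, set $a_i=g_i(x)$ and $d_i=0$.
\STATE While $W>9/4$, set $t=t+h$.
\STATE Independently draw $\theta\in[0,1]$ and $\zeta\in B_h(0)$ uniformly, and an index $I$ with $\P(I=i)=w_i/W$. Set $z'=(x',t')=z+\theta u+\zeta$.
\STATE Let $A=\{i: t-a_i\leq16h\}$ and evaluate $g_i(x')$ for all $i\in A\cup\{I\}$. If $g_i(x')>t'$ for some $i\in A$, let $i^*$ be the smallest maximizer of $g_i(x')$ over $A$. Otherwise, let $i^*=0$.
\STATE Set $c_i=\one_{\{i=i^*\}}+\one_{\{i=I\}}\,\omega(t'-g_I(x'))\,W/w_I$ for $i\in\{1,\dots,k\}$. Return
\[
 \gamma=(0,1)+\sum_{i:\,c_i>0}c_i\,\big(\xi_i(x')/\Lambda,\,-1\big)
\]
together with the updated point $z$ and the updated table.
\end{algorithmic}
\end{algorithm}

The following lemma shows that the outdated values cause no bias.

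\begin{lemma} \label{lem:sample}
Assume that all $g_i$ are $1$-Lipschitz on $B_{3h}(x)$ and that the input of Algorithm \ref{algo:sample} satisfies $|g_i(x)-a_i|\leq d_ih$ for all $i$. Then step 2 does not increase $\bar\Phi(z)$. Furthermore, with $z$ denoting the point after step 2,
\[
 \|\gamma\|\leq16\qquad\text{and}\qquad \E\langle\gamma,u\rangle=\bar\Phi(z+u)-\bar\Phi(z).
\]
\end{lemma}
\begin{proof}
After step 1, we have $|g_i(x)-a_i|\leq d_ih\leq s_i/4$ for all $i$. This stays true during step 2, since $s_i$ is nondecreasing in $t$. At any time after step 1, consider any $(x',t')$ with $\|x'-x\|\leq2h$ and $|t'-t|\leq2h$. Since $s_i\geq16h$,
\begin{align} \label{eq:slack}
 \big|(t'-g_i(x'))-(t-a_i)\big|\leq4h+s_i/4\leq s_i/2.
\end{align}
As $\mu$ is $1$-Lipschitz, this gives $\mu(t'-g_i(x'))\in[s_i/2,3s_i/2]$, i.e.,
\begin{align} \label{eq:weights}
 \tfrac49\,w_i\leq\omega(t'-g_i(x'))\leq4w_i.
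\end{align}

If $W>9/4$, then $\sum_i\omega(t'-g_i(x'))>1$ for all such $(x',t')$. The maximum in the definition of $\Phi$ is $1$-Lipschitz in $t'$, so $\Phi(x',\cdot)$ is nonincreasing on $[t-2h,t+2h]$. Hence $\bar\Phi(x,t+h)\leq\bar\Phi(x,t)$, which is the first claim.

The point $z'$ from step 3 satisfies \eqref{eq:slack} and \eqref{eq:weights}. Therefore $0\leq\sum_ic_i\leq1+4W\leq10$. Since $\|\xi_i(x')\|\leq\Lambda$, we get $\|\gamma\|^2\leq10^2+9^2<16^2$.

For $i\notin A$ we have $s_i=t-a_i$, so \eqref{eq:slack} yields $g_i(x')<t'$. This shows that $i^*=i(z')$. Averaging over $I$, we obtain
\[
 \E(c_i\mid z')=\one_{\{i=i(z')\}}+\omega(t'-g_i(x')).
\]
Since $z'$ has a density, \eqref{eq:oracle} and Lemma \ref{lem:barrier} a) imply that $\E(\gamma\mid z')=\nabla\Phi(z')$ almost surely. Averaging over $\zeta$ and $\theta$ gives
\[
 \E\langle\gamma,u\rangle=\int_0^1\langle\nabla\bar\Phi(z+\theta u),u\rangle\,d\theta=\bar\Phi(z+u)-\bar\Phi(z). \qedhere
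\]
\end{proof}

\subsection{Computation of long descent steps}
Following \cite{CMO2023}, we choose the steps $u$ by projected online gradient descent \cite{Z2003}. They are grouped into $K$ \emph{blocks} of $T$ steps, so that each block stays in a ball of radius $\varepsilon$. This yields Algorithm \ref{algo:step}, where $\Pi$ is the projection onto $B_h(0)\subseteq\R^{n+1}$ and $\beta:=h/(16\sqrt T)$.

\begin{algorithm}[ht]
\caption{Compute a long step}
\label{algo:step}
\begin{algorithmic}[1]
\REQUIRE Point $y$ with $f(y)$, tolerances $\varepsilon,\delta>0$, number of blocks $K$, guess $\Lambda$.
\STATE Set $z=(x,t)=(y,r)$ and $a_i=d_i=0$ for all $i$.
\FOR{$b=1,\dots,K$}
\STATE Set $\bar x=x$, $u=0$ and $S=0$.
\FOR{$l=1,\dots,T$}
\STATE Apply Algorithm \ref{algo:sample}, which yields $\gamma$ and updates $t$ and the table.
\STATE Set $z=z+u$, $S=S+\gamma$ and $d_i=d_i+1$ for all $i$. Then set $u=\Pi(u-\beta\gamma)$.
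\ENDFOR
\STATE If $\|S\|\leq\eta T/2$, then return $\bar x$ with the label \emph{critical}.
\ENDFOR
\STATE Return $x$ with the label \emph{step}.
\end{algorithmic}
\end{algorithm}

We first collect the properties that hold in every run, even if the guess $\Lambda$ is too small.

\begin{lemma} \label{lem:cost}
\begin{itemize}
\item[a)] All points $x$ and $x'$ that occur in Algorithm \ref{algo:step} lie in $B_{K\varepsilon}(y)$.
\item[b)] A point that is returned with the label \emph{critical} is $(\varepsilon,\delta)$-critical.
\item[c)] There are at most $2KT$ subgradient evaluations and at most $KT+2^{11}k\Lambda/\delta$ function evaluations.
\end{itemize}
\end{lemma}
\begin{proof}
a) The first step of a block is $u=0$. Thus, all points $x$ and $x'$ of the block have distance at most $(T-1)h+h=\varepsilon$ from $\bar x$.

b) Let $\bar c\,T$ be the sum of all coefficients $c_i$ that were computed in the last block. As just shown, all subgradients of this block belong to $F_\varepsilon(\bar x)$. Hence
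\[
 S/T=(\bar c\,\bar\xi/\Lambda,\ 1-\bar c)\quad\text{for some }\bar\xi\in F_\varepsilon(\bar x).
\]
From $\|S/T\|\leq\eta/2\leq1/2$ we first get $\bar c\geq1/2$ and then $\|\bar\xi\|\leq\Lambda\eta=\delta$.

c) There are at most $KT$ calls of Algorithm \ref{algo:sample}, and each of them uses at most two subgradients. Number the calls consecutively, and let $s_i^\nu$ be the value of $s_i$ after step 2 of call $\nu$. At that time $W\leq9/4$, so by the Cauchy--Schwarz inequality,
\begin{align} \label{eq:harmonic}
 \sum_{i=1}^k\frac1{s_i^\nu}\leq\Big(k\sum_{i=1}^k\frac1{(s_i^\nu)^2}\Big)^{1/2}=\frac{k\sqrt W}{r}\leq\frac{3k}{2r}.
\end{align}
Since $s_i^\nu=16h$ for $i\in A$, step 4 of call $\nu$ takes at most $1+16h\sum_i1/s_i^\nu$ function evaluations.

It remains to count the evaluations in step 1. Suppose that $a_i$ is renewed in call $\nu$ and was last set in call $\nu-d$, where the initial table counts as being set in call $1$. Then $d_i=d$ at the start of call $\nu$, and the test in step 1 shows that $s_i<4dh$ at that time. The value $a_i$ has not changed in between, and $t$ decreases by at most $h$ from one call to the next. Therefore $s_i^{\nu'}<5dh$ for $\nu-d\leq\nu'<\nu$, which implies
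\[
 \sum_{\nu'=\nu-d}^{\nu-1}\frac{5h}{s_i^{\nu'}}\geq1.
\]
For different renewals of $a_i$, these ranges of summation are disjoint. So there are at most $5h\sum_\nu\sum_i1/s_i^\nu$ renewals in total. By \eqref{eq:harmonic} and \eqref{eq:parameters}, the number of function evaluations is at most
\[
 KT\Big(1+21h\,\frac{3k}{2r}\Big)\leq KT+\frac{32kK\varepsilon}{r}=KT+\frac{2^{11}k}{\eta}. \qedhere
\]
\end{proof}

For the point $x^+$ returned by Algorithm \ref{algo:step}, we call the run \emph{acceptable} if
\begin{align} \label{eq:accept}
 \max_i\big(f_i(x^+)-f_i(y)\big)\leq
 \begin{cases}
 \phantom{-}\frac1{16}K\varepsilon\delta&\text{for the label \emph{critical}},\\[2pt]
 -\frac3{16}K\varepsilon\delta&\text{for the label \emph{step}}.
 \end{cases}
\end{align}
The next lemma shows that this is likely once $\Lambda$ is large enough.

\begin{lemma} \label{lem:success}
If all $f_i$ are $\Lambda$-Lipschitz on $B_{(K+1)\varepsilon}(y)$, then the run is acceptable with probability at least $7/8$.
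\end{lemma}
\begin{proof}
By Lemma \ref{lem:cost} a) and $3h\leq\varepsilon$, and since $x$ moves by at most $h$ per step, the assumptions of Lemma \ref{lem:sample} hold in every call of Algorithm \ref{algo:sample}. Let $z_\nu$ (after step 2), $u_\nu$ and $\gamma_\nu$ be the quantities of call $\nu$, and let
\[
 D_\nu:=\bar\Phi(z_\nu+u_\nu)-\bar\Phi(z_\nu)-\langle\gamma_\nu,u_\nu\rangle.
\]
We set $D_\nu:=0$ if the algorithm has stopped before call $\nu$. The vectors $z_\nu$ and $u_\nu$ are determined by the earlier calls. By Lemma \ref{lem:sample}, the $D_\nu$ are martingale differences with $\E D_\nu^2\leq(16h)^2$. Kolmogorov's maximal inequality for martingales yields
\[
 \P\Big(\max_{N\leq KT}\sum_{\nu=1}^ND_\nu\geq r\Big)\leq\frac{2^8KTh^2}{r^2}=\frac{2^{20}}{KT\eta^2}\leq\frac18.
\]
We show that the run is acceptable if all of these partial sums are less than $r$.

Consider a block that ends with $\|S\|>\eta T/2$, and let $u^*:=-hS/\|S\|$. Since $\Pi$ is nonexpansive,
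\[
 \|\Pi(u_\nu-\beta\gamma_\nu)-u^*\|^2\leq\|u_\nu-u^*\|^2-2\beta\langle\gamma_\nu,u_\nu-u^*\rangle+256\beta^2.
\]
Summing over the block, which starts with $u=0$, we obtain
\[
 \sum_\nu\langle\gamma_\nu,u_\nu\rangle\leq\langle S,u^*\rangle+\frac{h^2}{2\beta}+128\beta T
 =-h\|S\|+16h\sqrt T\leq-\frac{\varepsilon\eta}2+\frac{16\varepsilon}{\sqrt T}\leq-\frac{\varepsilon\eta}4.
\]
Step 2 of Algorithm \ref{algo:sample} does not increase $\bar\Phi$. Thus, after $b\geq0$ such blocks, the current point $z=(x,t)$ satisfies $\bar\Phi(z)\leq\bar\Phi(y,r)+r-b\varepsilon\eta/4$. By Lemma \ref{lem:barrier} b) and c), we get $\max_ig_i(x)\leq4r-b\varepsilon\eta/4$. Multiplication by $\Lambda$ gives
\[
 \max_i\big(f_i(x)-f_i(y)\big)\leq\frac{K\varepsilon\delta}{16}-\frac{b\varepsilon\delta}4.
\]
The returned point is of this form, with $b=K$ if the label is \emph{step}. This proves \eqref{eq:accept}.
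\end{proof}

\subsection{The descent method}
The two constants in \eqref{eq:accept} are chosen such that the decrease of a step with $K$ blocks outweighs the increase that is allowed in a run with $2K$ blocks. This leads to Algorithm \ref{algo:descent}, in which the Lipschitz constant is found by the standard doubling strategy. We refer to the iterations with a fixed $j$ as \emph{phase} $j$.

\begin{algorithm}[ht]
\caption{Randomized nonsmooth descent method}
\label{algo:descent}
\begin{algorithmic}[1]
\REQUIRE Initial point $x_0\in\R^n$, tolerances $\varepsilon,\delta>0$.
\STATE Evaluate $f(x_0)$ and set $j=0$.
\STATE Set $\Lambda=\delta$.
\STATE Apply Algorithm \ref{algo:step} with $y=x_j$, $K=2^j$ and $\Lambda$ to obtain $x^+$. Evaluate $f(x^+)$.
\STATE If \eqref{eq:accept} is violated, then set $\Lambda=2\Lambda$ and go to step 3.
\STATE If the label is \emph{critical}, then replace $x_j$ by $x^+$ and stop.
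\STATE Set $x_{j+1}=x^+$, $j=j+1$ and go to step 2.
\end{algorithmic}
\end{algorithm}

We can now prove our main result. Part a) is the counterpart of the convergence theorem in \cite{GP2021}, and part b) is the precise form of \eqref{eq:intro}.

\begin{theorem} \label{thm:main}
Let $f_1,\dots,f_k$ be locally Lipschitz, let \eqref{eq:oracle} hold, and let $(x_j)_j$ be the sequence generated by Algorithm \ref{algo:descent}.
\begin{itemize}
\item[a)] Every objective is strictly decreasing along $(x_j)_j$. Almost surely, either the sequence is infinite and $f_i(x_j)\to-\infty$ for each $i$, or the algorithm stops and the last element solves \eqref{eq:task}.
\item[b)] Assume that \eqref{eq:gap} holds, and let $L\geq\delta$ be a Lipschitz constant of all $f_i$ on the ball of radius $2\varepsilon+11\Delta/\delta$ around $x_0$. Then the algorithm stops almost surely. With an absolute constant $C$, the numbers $N_\partial$ of subgradient evaluations and $N_f$ of function evaluations satisfy
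\begin{align*}
 \E N_\partial&\leq C\Big(1+\frac{\Delta}{\varepsilon\delta}\Big)\frac{L^2}{\delta^2},\\
 \E N_f&\leq C\Big(1+\frac{\Delta}{\varepsilon\delta}\Big)\frac{L^2}{\delta^2}+C\,k\,\frac L\delta\,\log\Big(2+\frac{\Delta}{\varepsilon\delta}\Big).
\end{align*}
\end{itemize}
\end{theorem}
\begin{proof}
In this proof, $x_j$ denotes the point at the start of phase $j$, before a possible replacement in step 5. By \eqref{eq:accept} and Lemma \ref{lem:cost} a), we have
\begin{align} \label{eq:progress}
 f_i(x_j)\leq f_i(x_0)-\tfrac3{16}(2^j-1)\varepsilon\delta\quad\forall i,\qquad \|x_j-x_0\|\leq(2^j-1)\varepsilon.
\end{align}

a) Each execution of step 6 strictly decreases all objectives. If the algorithm stops in phase $j\geq1$, then
\[
 f_i(x^+)\leq f_i(x_j)+\tfrac1{16}2^j\varepsilon\delta\leq f_i(x_{j-1})-\tfrac3{32}2^j\varepsilon\delta+\tfrac1{16}2^j\varepsilon\delta<f_i(x_{j-1})
\]
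for all $i$. If it stops in phase $0$, then there is only one block, so $x^+=x_0$. In both cases, $x^+$ is $(\varepsilon,\delta)$-critical by Lemma \ref{lem:cost} b) and thus solves \eqref{eq:task}.

A locally Lipschitz function is Lipschitz on every closed ball. Hence, in each phase, Lemma \ref{lem:success} applies to all sufficiently large $\Lambda$, and each such run ends the phase with conditional probability at least $7/8$. So almost surely, all phases are finite. If there are infinitely many of them, then $f_i(x_j)\to-\infty$ by \eqref{eq:progress}.

b) By \eqref{eq:gap} and \eqref{eq:progress}, phase $j$ can only be reached if
\begin{align} \label{eq:phases}
 2^j\leq1+\frac{16\Delta}{3\varepsilon\delta}.
\end{align}
In particular, the algorithm stops almost surely. For such $j$, the ball $B_{(2^j+1)\varepsilon}(x_j)$ is contained in $B_{2^{j+1}\varepsilon}(x_0)$, and $2^{j+1}\varepsilon\leq2\varepsilon+11\Delta/\delta$. Thus, Lemma \ref{lem:success} applies whenever $\Lambda\geq L$.

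Let $\Lambda^*<2L$ be the smallest guess with $\Lambda^*\geq L$. Given that phase $j$ is reached, the guess $2^s\Lambda^*$, $s\geq0$, is used in this phase with probability at most $8^{-s}$. For $p\in\{1,2\}$, the expected sum of $\Lambda^p$ over all runs of the phase is therefore at most
\[
 (\Lambda^*)^p\Big(\sum_{s\geq1}2^{-ps}+\sum_{s\geq0}2^{ps}8^{-s}\Big)\leq3(2L)^p.
\]
By Lemma \ref{lem:cost} c), one execution of step 3 takes $O(2^j\Lambda^2/\delta^2)$ subgradient evaluations and $O(2^j\Lambda^2/\delta^2+k\Lambda/\delta)$ function evaluations. The expected numbers for phase $j$ are thus $O(2^jL^2/\delta^2)$ and $O(2^jL^2/\delta^2+kL/\delta)$. Summing over all $j\geq0$ that satisfy \eqref{eq:phases} and adding the $k$ evaluations of step 1 completes the proof.
\end{proof}

\begin{remark}
Randomness only affects the cost. Whenever Algorithm \ref{algo:descent} stops, both conditions in \eqref{eq:task} have been verified. Note also that we only count evaluations. A direct implementation spends $O(k+n)$ arithmetic operations on each call of Algorithm \ref{algo:sample}, plus $O(k)$ on each increase of $t$ in its step 2.
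\end{remark}

\section{Worst-case examples} \label{sec:examples}
In this section, we show that neither the factor $L/\delta$ nor the logarithmic growth in $\Delta/\varepsilon$ can be removed from the last term in Theorem \ref{thm:main}. We assume that
\begin{align} \label{eq:regime}
 \delta\leq10^{-4}L\qquad\text{and}\qquad\Delta\geq4L\varepsilon.
\end{align}
In our examples, a solution of \eqref{eq:task} can only be found by discovering a chain of hidden coordinates. Each new coordinate is revealed by one unknown objective, and it allows the common decrease to grow by a factor of only $1+O(\delta/L)$.

\subsection{Construction}
Multiplying $f$, $L$, $\delta$ and $\Delta$ by the same positive number does not change \eqref{eq:task}, so we take $L=4$ in the construction. Let $\alpha:=6\sqrt\delta$, which is at most $1/8$, and define
\[
 m:=1+\Big\lfloor\frac{\ln(\Delta/(8\varepsilon))}{16\alpha^2}\Big\rfloor,\qquad
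 \ell_j:=32\varepsilon\,e^{16\alpha^2(j-1)}\quad(1\leq j\leq m),\qquad
 R:=\frac{32\ell_m}{\alpha\delta}.
\]
Since $1-e^{-32\alpha^2}\geq16\alpha^2$, summing a geometric series gives the first of the inequalities
\begin{align} \label{eq:lengths}
 \|(\ell_1,\dots,\ell_j)\|\leq\frac{\ell_j}{4\alpha},\qquad \frac{\ell_m}4\leq\Delta,\qquad m-1\geq\frac1{9216}\,\frac L\delta\,\ln\frac{\Delta}{L\varepsilon}.
\end{align}
The second one holds by the choice of $m$. For the third, note that $\Delta\geq16\varepsilon$ implies $\ln(\Delta/(8\varepsilon))\geq\frac12\ln(\Delta/(4\varepsilon))\geq\ln2>16\alpha^2$, and that $\lfloor s\rfloor\geq s/2$ for $s\geq1$.

Let $n=mM$ for an integer $M$ that will be chosen later, and write $x=(x_{j,l})_{j\leq m,\,l\leq M}$. An example is specified by $\sigma_2,\dots,\sigma_m\in\{1,\dots,M\}$ and $\pi_1,\dots,\pi_{m-1}\in\{1,\dots,k\}$. We set $\sigma_1:=1$ and
\begin{align*}
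 q_j(x)&:=x_{j,\sigma_j},\qquad \varphi_j(x):=\min\{\ell_j,(q_j(x)-\varepsilon)_+\} &&(1\leq j\leq m),\\
 b_j(x)&:=\big(\varphi_j(x)-2q_{j+1}(x)-\ell_j/4\big)_+ &&(1\leq j<m).
\end{align*}
With $\varphi:=(\varphi_1,\dots,\varphi_m)$, the objectives are
\begin{align} \label{eq:hard}
 \tilde f_i(x):=-\alpha\|\varphi(x)\|+\max\big(\{0\}\cup\{b_j(x):\pi_j=i\}\big),\qquad
 f_i(x):=\max\{\tilde f_i(x),\,4\|x\|-R\}.
\end{align}
The starting point $x_0$ has the entry $\varepsilon+\ell_1/4$ at position $(1,1)$ and zeros elsewhere.

The map $\varphi$ is $1$-Lipschitz and each $b_j$ is $\sqrt5$-Lipschitz. So $\tilde f_i$ is $3$-Lipschitz and $f_i$ is $4$-Lipschitz. As $\tilde f_i(0)=0$, we have $f_i(x)=4\|x\|-R$ for $\|x\|>R$. Furthermore, $f_i(x_0)=-\alpha\ell_1/4<0$, and $f_i\geq\tilde f_i\geq-\ell_m/4$ by \eqref{eq:lengths}. Hence $f_i(x_0)-\inf f_i\leq\Delta$ for every $i$.

The following lemma shows that every solution of \eqref{eq:task} uses the last hidden coordinate.

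\begin{lemma} \label{lem:noncritical}
If $f(x)\leq f(x_0)$ and $q_m(x)\leq\varepsilon$, then $x$ is not $(\varepsilon,\delta)$-critical.
\end{lemma}
\begin{proof}
Let $J$ be the smallest index such that $\varphi_j(x)\leq\ell_j-2\varepsilon$ for all $j\geq J$. We have $J\leq m$ since $\varphi_m(x)=0$. Let $\tau:=\|(\varphi_j(x))_{j\geq J}\|$, and let $U$ be the open ball of radius $2\varepsilon$ around $x$. For $j\geq J$, we have $q_j(x)\leq\varphi_j(x)+\varepsilon\leq\ell_j-\varepsilon$, and thus $\varphi_j=(q_j-\varepsilon)_+$ on $U$.

We first show that
\begin{align} \label{eq:tail}
 \tau\geq4\varepsilon\qquad\text{and}\qquad\|\varphi(x)\|\leq2\tau/\alpha+\tau.
\end{align}
If $J=1$, then $\tau=\|\varphi(x)\|$, and $-\alpha\tau\leq f_1(x)\leq-\alpha\ell_1/4$ gives $\tau\geq8\varepsilon$. If $J>1$, let $\ell:=\ell_{J-1}$. By \eqref{eq:lengths}, $\|\varphi(x)\|\leq\ell/(4\alpha)+\tau$. By minimality of $J$, $\varphi_{J-1}(x)>\ell-2\varepsilon$. Since $f_{\pi_{J-1}}(x)\leq0$, we obtain
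\[
 \ell-2\varepsilon-2(\tau+\varepsilon)-\ell/4\leq b_{J-1}(x)\leq\alpha\|\varphi(x)\|\leq\ell/4+\alpha\tau.
\]
With $\ell\geq32\varepsilon$, this yields $3\tau\geq\ell/2-4\varepsilon\geq3\ell/8$. So $\tau\geq\ell/8$, and \eqref{eq:tail} follows. In particular, $0<\|\varphi(x')\|\leq3\tau/\alpha$ for all $x'\in U$.

Next, we construct a common descent direction for the $\tilde f_i$. Let $v_j:=0$ for $0\leq j<J$ and $v_j:=v_{j-1}/2+\varphi_j(x)/\tau$ for $J\leq j\leq m$. Let $v\in\R^n$ have the entries $v_j$ at the positions $(j,\sigma_j)$ and zeros elsewhere. The recursion gives $\|v\|\leq\|v\|/2+1$, so $\|v\|\leq2$. Since $2v_{j+1}\geq v_j\geq0$ for all $j<m$, every $b_j$ is nonincreasing in the direction $v$. In $x'\in U$, the derivative of $\|\varphi\|$ in the direction $v$ is
\[
 \frac{\sum_{j\geq J}\varphi_j(x')v_j}{\|\varphi(x')\|}\geq\frac{\sum_{j\geq J}\varphi_j(x')\varphi_j(x)}{\tau\,\|\varphi(x')\|}\geq\frac{\tau-2\varepsilon}{3\tau/\alpha}\geq\frac\alpha6.
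\]
Therefore $\langle\nabla\tilde f_i,v\rangle\leq-\alpha^2/6=-6\delta$ almost everywhere in $U$, for all $i$.

Finally, we find $\tilde v$ with $\|\tilde v\|<3$ such that
\begin{align} \label{eq:direction}
 \langle\nabla f_i,\tilde v\rangle\leq-3\delta\quad\text{almost everywhere in $U$, for all $i$.}
\end{align}
If $\|x\|\leq R/8$, then $4\|x'\|-R\leq-R/2+8\varepsilon<-\ell_m/4$ on $U$. So $f_i=\tilde f_i$ on $U$, and we can take $\tilde v:=v$. If $\|x\|>R/8$, let $\tilde v:=v-\delta x/\|x\|$. Then $\langle\nabla\tilde f_i,\tilde v\rangle\leq-6\delta+3\delta$ almost everywhere in $U$. Moreover, $\langle x,v\rangle\leq\sum_{j\geq J}\ell_jv_j\leq\ell_m/(2\alpha)$, and the unit vectors $x'/\|x'\|$ and $x/\|x\|$ differ by at most $4\varepsilon/\|x\|$ for $x'\in U$. Hence
\[
 \Big\langle\frac{4x'}{\|x'\|},\tilde v\Big\rangle\leq-4\delta+\frac4{\|x\|}\Big(\frac{\ell_m}{2\alpha}+12\varepsilon\Big)\leq-4\delta+\frac{32\ell_m}{\alpha R}=-3\delta.
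\]
Almost everywhere, $\nabla f_i(x')$ equals $\nabla\tilde f_i(x')$ or $4x'/\|x'\|$, so \eqref{eq:direction} holds in this case as well.

Since $U$ is an open neighborhood of $B_\varepsilon(x)$, \eqref{eq:direction} implies $\langle\xi,\tilde v\rangle\leq-3\delta$, and thus $\|\xi\|>\delta$, for all $\xi\in F_\varepsilon(x)$.
\end{proof}

\subsection{A lower bound for randomized algorithms}
We allow any \emph{local oracle}. This means that the answer to a query $(i,x)$ is the same for any two problems whose $i$-th objectives agree in a neighborhood of $x$. For instance, the answer may consist of $f_i(x)$, the entire set $\partial f_i(x)$ and all derivatives of $f_i$ that exist in $x$. There is no restriction on the points that an algorithm queries or returns.

\begin{theorem} \label{thm:lower}
Let $k\geq1$, and let $L,\Delta,\varepsilon,\delta>0$ satisfy \eqref{eq:regime}. Then there are a dimension $n$, a point $x_0\in\R^n$ and a finite family of MOPs with $k$ objectives, each $L$-Lipschitz and with $f_i(x_0)-\inf f_i\leq\Delta$, such that the following holds. For every randomized algorithm that makes at most
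\[
 10^{-6}\,k\,\frac L\delta\,\ln\frac{\Delta}{L\varepsilon}
\]
queries to a local oracle, there is a problem in the family for which it solves \eqref{eq:task} with probability at most $1/2$.
\end{theorem}
\begin{proof}
Let $Q:=\lfloor(m-1)k/16\rfloor$. By \eqref{eq:lengths}, the algorithm makes at most $Q$ queries, and we may assume that it makes exactly $Q$. Choose $M\geq4m(Q+1)R^2/\varepsilon^2$, and draw $\sigma_2,\dots,\sigma_m,\pi_1,\dots,\pi_{m-1}$ in \eqref{eq:hard} independently and uniformly. It suffices to show that every deterministic algorithm succeeds with probability at most $1/2$. The claim then follows by averaging over the random choices of the algorithm.

For $p\in\{1,\dots,m\}$, let $f^p$ be obtained from \eqref{eq:hard} by replacing $\varphi_j$ by $0$ for $j>p$ and omitting $b_j$ for $j\geq p$. It only depends on $\sigma_1,\dots,\sigma_p$ and $\pi_1,\dots,\pi_{p-1}$. We simulate the oracle using a \emph{level} $p$, which is initially $1$. On a query $(i,x)$, we first increase $p$ by one if $p<m$ and $i=\pi_p$, and then give the answer for $f^p$. Let $x^1,\dots,x^Q$ be the query points in this simulation, and let $x^{Q+1}$ be the output. Let $p_\nu$ be the level at the time when $x^\nu$ is chosen. We consider the events
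\begin{align*}
 E_1&:\quad\|x^\nu\|\leq R\ \text{ and }\ |q_j(x^\nu)|\geq\varepsilon\quad\text{for some }\nu\leq Q+1\text{ and some }j>p_\nu,\\
 E_2&:\quad p_{Q+1}=m.
\end{align*}

To estimate $\P(E_1)$, fix $\nu$, $j$ and all random indices except $\sigma_j$. The simulation does not use $\sigma_j$ before the level reaches $j$. So whether $p_\nu<j$ does not depend on $\sigma_j$, and if $p_\nu<j$, then neither does $x^\nu$. A vector of norm at most $R$ has at most $R^2/\varepsilon^2$ entries of modulus at least $\varepsilon$. Hence
\[
 \P(E_1)\leq\frac{m(Q+1)R^2}{\varepsilon^2M}\leq\frac14.
\]

To estimate $\P(E_2)$, let $Q_j$, $j<m$, be the number of queries chosen at level $j$, including the one that increases the level. We set $Q_j:=\infty$ if level $j+1$ is never reached. Fix all random indices except $\pi_j$, and consider the modified simulation in which the level is frozen once it equals $j$. Its queries do not depend on $\pi_j$, and they agree with those of the original simulation until the latter leaves level $j$. So $Q_j\leq k/8$ requires $\pi_j$ to lie in a fixed set of at most $k/8$ indices, which has probability at most $1/8$. In the event $E_2$, we have $\sum_jQ_j\leq(m-1)k/16$, so at least half of the $m-1$ numbers $Q_j$ are at most $k/8$. Markov's inequality gives $\P(E_2)\leq1/4$.

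Now assume that neither event occurs. We claim that all simulated answers are the true answers for $f$. If $\|x^\nu\|>R$, then the true and the simulated objective both equal $4\|\cdot\|-R$ near $x^\nu$. Otherwise, $|q_j|<\varepsilon$ near $x^\nu$ for all $j>p_\nu$. Since $2\varepsilon<\ell_j/4$, all $\varphi_j$ and $b_j$ with $j>p_\nu$ vanish near $x^\nu$. The term $b_{p_\nu}$ only occurs in the objective with index $\pi_{p_\nu}$. If this objective is queried, then the level is increased and the term is kept. This proves the claim.

Thus, $x^{Q+1}$ is the output of the algorithm for $f$. If $f(x^{Q+1})\leq f(x_0)<0$, then $\|x^{Q+1}\|\leq R$, and $p_{Q+1}<m$ implies $|q_m(x^{Q+1})|<\varepsilon$. By Lemma \ref{lem:noncritical}, the output does not solve \eqref{eq:task}. So the probability of success is at most $\P(E_1)+\P(E_2)\leq1/2$.
\end{proof}

\subsection{Comparison of the bounds}
Consider the class of all MOPs, in any dimension, with $k$ objectives that are $L$-Lipschitz and satisfy \eqref{eq:gap}. Let the subgradient routine be local and satisfy \eqref{eq:oracle}. We denote by $\mathcal N$ the infimum of the worst-case expected number of evaluations over all randomized algorithms that solve \eqref{eq:task} almost surely on this class.

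\begin{corollary} \label{cor:tight}
Let $\delta\leq10^{-4}L$ and $\Delta/(L\varepsilon)\geq(L/\delta)^{1/2}$. Then, with absolute constants $c,C>0$,
\[
 c\,k\,\frac L\delta\log\frac{\Delta}{\varepsilon\delta}\ \leq\ \mathcal N\ \leq\ C\Big(k\,\frac L\delta\log\frac{\Delta}{\varepsilon\delta}+\frac{\Delta L^2}{\varepsilon\delta^3}\Big).
\]
In particular, $\mathcal N=\Theta\big(k\frac L\delta\log\frac{\Delta}{\varepsilon\delta}\big)$ for $k\geq\Delta L/(\varepsilon\delta^2)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:main}. If an algorithm is stopped after four times its worst-case expected number of evaluations, then it still succeeds with probability at least $3/4$. So the lower bound follows from Theorem \ref{thm:lower}, because the assumptions imply \eqref{eq:regime} and $\Delta/(\varepsilon\delta)\leq(\Delta/(L\varepsilon))^3$.
\end{proof}

Under \eqref{eq:regime}, the exponent $1/2$ can be replaced by any fixed positive number, at the cost of changing $c$. We close with a comparison to earlier results.
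\begin{itemize}
\item \textbf{The term without $k$.} By Theorem 3.1 in \cite{K2026a}, zero-respecting algorithms need $\Omega(\Delta L^2\varepsilon^{-1}\delta^{-3})$ evaluations for a single objective, provided that $\delta\leq c\min\{L,\varepsilon L^2/\Delta,\Delta/\varepsilon\}$. These are the algorithms that only use coordinates which have appeared in earlier subgradients. Our bound on $\E N_\partial$ has this order for every $k$. We do not claim a lower bound of this order for arbitrary randomized algorithms.
\item \textbf{Reduction to a single objective.} The function $G:=\max_i(f_i-f_i(x_0))$ satisfies $\partial G(x)\subseteq\conv\bigcup_i\partial f_i(x)$ (\cite{C1983}, Prop.~2.3.12). So the descent methods from \cite{DDLPY2022,TZS2022,PSZ2026} solve \eqref{eq:task} when applied to $G$, with $k$ function evaluations per oracle call. For $L=\Delta=1$ and $\varepsilon=\delta$, this gives a bound of $k\delta^{-4}$ up to logarithmic factors. Theorem \ref{thm:main} gives $O(\delta^{-4}+k\delta^{-1}\log(1/\delta))$, and by Corollary \ref{cor:tight}, the second term cannot be improved.
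\end{itemize}

\section{Conclusion and outlook} \label{sec:conclusion}
We have shown that the convergence guarantee of \cite{GP2021} can be obtained almost surely for all locally Lipschitz MOPs, with a dimension-free bound on the number of evaluations. In this bound, the number of objectives only enters through an additive term that is logarithmic in $1/\varepsilon$. Under the assumptions of Corollary \ref{cor:tight}, this term is optimal among all randomized algorithms.

Some questions remain open. If $\Delta/(L\varepsilon)$ grows more slowly than every power of $L/\delta$, then the logarithms in Theorems \ref{thm:main} and \ref{thm:lower} have different orders, and we do not know which one is correct. Our constants are far too large for direct use, and we have not tested the method numerically. It would be interesting to see whether the rule for renewing function values in Algorithm \ref{algo:sample} also saves evaluations in bundle methods or in the method of \cite{GP2021}. Finally, our worst-case examples are high-dimensional, so better bounds may be possible when $n$ is small.

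\end{document}
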